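# Rademacher Complexity without Averaging: A Sharp Pathwise Lipschitz Property

Claude

*Autonomous unpublished manuscript*

**Definition 1 (Rademacher supremum)** *Let $F$ be a nonempty class of real functions, uniformly bounded on a sample $x_1,\dots,x_l$, and let $c:F\to\mathbb R$ be bounded above. Write $f_i=f(x_i)$ and $\langle r,f\rangle=\sum_i r_if_i$. For $r\in\mathbb R^l$ and a Lipschitz function $A:\mathbb R\to\mathbb R$ put*

$$Z(r)=\sup_{f\in F}\big(c(f)+\langle r,f\rangle\big),\qquad Z_A(r)=\sup_{f\in F}\big(c(f)+\langle r,A\circ f\rangle\big).$$

*Unless stated otherwise, $r$ is uniform on $\{\pm1\}^l$. The empirical Rademacher complexity is $\hat R_l(F)=\frac2l\,\mathbb E\sup_{f\in F}|\langle r,f\rangle|$.*

*A* contraction *is a function $A$ with Lipschitz constant at most 1. Its* displacement *is*

$$\delta(A)=\sup_t|A(t)-t|.$$

If $F$ takes values in an interval, it is enough to take the last supremum over that interval, since $A(t)-t$ can be continued by constants.

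**Theorem 1 (known)**

(1) *For every contraction $A$ we have $\mathbb EZ_A\le\mathbb EZ$. The signs may be replaced by independent symmetric variables with finite mean.*

(2) *If $H$ is the class of all contractions on $[0,1]$ vanishing at $0$, then $\hat R_l(H)\le\hat R_l(\mathbf 1)$ for every sample in $[0,1]$.*

Part (1) is the contraction principle of Ledoux and Talagrand (*Probability in Banach Spaces*, Theorem 4.12). Both parts are proved by Ambroladze and Shawe-Taylor in *Rademacher Complexity and Lipschitz Functions*, the starting point of this paper.

Part (1) concerns many functions $f$ and one $A$. Part (2) concerns one $f$ and all $A$. Both concern averages, and Ambroladze and Shawe-Taylor observe that the comparison behind (1) fails for a fixed $r$.

We determine by how much it fails. Two bounds on $Z_A(r)-Z(r)$ are standard. The triangle inequality gives $l\,\delta(A)$. Concentration gives, for one fixed $A$, a multiple of the Euclidean diameter of $F$ on the sample, however small $\delta(A)$ is.

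We show that for most $r$ the excess is $O(\sqrt l\,\delta(A))$, for all contractions at once, with no dependence on $F$. We also find its exact worst-case distribution.

## Lipschitz property for individual signs

**Definition 2 (Lipschitz gain)** *The* Lipschitz gain *of $F$ at $r$ is*

$$\Lambda_F(r)=\sup_A\frac{Z_A(r)-Z(r)}{\delta(A)},$$

*where $A$ runs over all contractions with $0<\delta(A)<\infty$. With $S_k=r_1+\dots+r_k$, put*

$$\Lambda_0(r)=\max_{0\le k\le l}(2S_k-S_l).$$

**Theorem 2** *For every $F$ and $c$ as in Definition 1, every possible value $s$ of $S_l$, and every real $\lambda$,*

$$\mathbb P(\Lambda_F>\lambda\mid S_l=s)\le\mathbb P(\Lambda_0>\lambda\mid S_l=s).\tag{1}$$

*Equality holds when $F$ consists of one function with distinct values on the sample.*

*In particular, $\mathbb E\Lambda_F\le2\sqrt l$, and for $t\ge0$, with probability at least $1-2e^{-t^2/8}$,*

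$$Z_A(r)\le Z(r)+t\sqrt l\;\delta(A)\quad\text{for all contractions }A\text{ with }\delta(A)<\infty.$$

Thus the most sensitive class is a single function. The extremal law is that of Pitman's transform "twice the maximum minus the endpoint" (*Adv. Appl. Probab.*, 1975). By the reflection principle it is a ratio of two entries in one row of Pascal's triangle:

$$\mathbb P(\Lambda_0\ge m\mid S_l=s)=\binom{l}{(l-m)/2}\Big/\binom{l}{(l-s)/2},\qquad |s|\le m\le l,\quad m\equiv l \pmod 2.\tag{2}$$

Theorem 2 cannot be obtained by bounding $\sup_f\langle r,A\circ f-f\rangle$, which may equal $l\,\delta(A)$ for every $r$. It implies the averaged principle for signs: apply it to the product of $N$ copies of $F$ on $Nl$ points, divide by $N$, and let $N\to\infty$.

**Corollary 1** *If $\hat f\in F$ attains the supremum $Z(r)$, then for every real $a$*

$$\sum_{i:\hat f_i\le a}r_i-\sum_{i:\hat f_i>a}r_i\le\Lambda_F(r).$$

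The choice $c(f)=-\frac12\sum_i f_i^2$ gives least squares over an arbitrary class. For $s=0$, the left side, maximized over $a$, is a one-sided two-sample Kolmogorov–Smirnov statistic, taken in the direction opposite to the fit. Formula (2) is then the Gnedenko–Korolyuk law. So the classical bound on this statistic stays valid after the scores have been fitted to the labels.

The error in Theorem 2 is linear in $\delta(A)$, and this allows contractions to be iterated.

**Theorem 3** *Let $F$ take values in $[-B,B]$. Let $\mathcal N$ be the smallest class containing $F$ that is closed under convex combinations and under composition with contractions $[-B,B]\to[-B,B]$. There is a function $\Lambda^*$ satisfying (1) in place of $\Lambda_F$ such that, for every sign vector $r$,*

$$\sup_{f\in\mathcal N}|\langle r,f\rangle|\le\sup_{f\in F}|\langle r,f\rangle|+2B\big(\Lambda^*(r)+|S_l|\big).$$

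Averaging gives $\hat R_l(\mathcal N)\le\hat R_l(F)+12B/\sqrt l$. The earlier bounds that we know concern averages only.

- For one layer of arbitrary contractions, Golowich, Rakhlin and Shamir (arXiv:1712.06541) have a factor $\log^{3/2}l$ in front of $\hat R_l(F)$. Chu and Raginsky (arXiv:2304.14474) have an unspecified constant.
- For many layers with a fixed activation, Golowich, Rakhlin and Shamir, and Barron and Klusowski (arXiv:1902.00800), pay the square root of the depth. Sellke (arXiv:2306.01992) removes this factor for ReLU networks under a further condition on operator norms.

## Pathwise property for general complexity

**Corollary 2** *If $g$ is a standard Gaussian vector in $\mathbb R^l$, then*

$$\mathbb P\big(\Lambda_F(g)>t\sqrt l\big)\le\mathbb P(\chi_3>t),$$

*where $\chi_3$ is the length of a standard Gaussian vector in $\mathbb R^3$.*

For other symmetric distributions we treat one contraction at a time.

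**Theorem 4** *Let $\xi_1,\dots,\xi_l$ be independent with a symmetric distribution $\mu$, and put*

$$W=4\int_0^\infty\sqrt{\#\{i:|\xi_i|>u\}}\,du.$$

*For each fixed contraction $A$ with $\delta(A)<\infty$ and each $t\ge0$,*

$$\mathbb P\big(Z_A(\xi)-Z(\xi)>t\,\delta(A)\,W\big)\le4e^{-t^2/2}.$$

By Jensen's inequality, $\mathbb EW\le4\sqrt l\int_0^\infty\sqrt{\mathbb P(|\xi_1|>u)}\,du$. This is $O(\sqrt l)$ if $\mu$ has a moment of order greater than 2.

Symmetry is needed. Suppose that $\mu$ has mean zero and is not symmetric. For some $\alpha$, the upper $\alpha$-tails of $\xi_1$ and $-\xi_1$ have different means. Take $A(t)=-t$ on $[-1,1]$, and let $F$ consist of the indicators of $\lfloor\alpha l\rfloor$-point sets, or of their negatives. One of the two choices makes $Z_A-Z$ of order $l$.

In the Gaussian case the contraction need not act coordinate by coordinate. We obtain a pathwise form of the Sudakov–Fernique inequality.

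**Theorem 5** *Let $(X_t,Y_t)_{t\in T}$ be jointly Gaussian and centred, with $T$ finite. Suppose that*

$$\mathbb E(Y_s-Y_t)^2\le\mathbb E(X_s-X_t)^2\quad\text{and}\quad\mathbb E(X_t-Y_t)^2\le\delta^2\qquad(s,t\in T).$$

*For any constants $c_t$, the difference $D=\max_t(c_t+Y_t)-\max_t(c_t+X_t)$ satisfies*

$$\mathbb Ee^{\beta D}\le e^{\pi^2\beta^2\delta^2/8}\qquad(\beta\ge0).$$

Letting $\beta\to0$ gives the classical inequality $\mathbb ED\le0$. Integrating the tail bound gives $\mathbb E|D|\le|\mathbb ED|+4\delta$. So when $\delta$ is small and the two expected maxima are close, the maxima themselves are close. Chatterjee's error bound (arXiv:math/0510424) concerns the expectations and depends on $|T|$.

## Proofs

We write a contraction as a composition of simple folds. To each sign vector at which a fold gains too much, we attach a polynomial of low degree. These polynomials are linearly independent, so there are few such vectors.

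This way of counting comes from extremal set theory (Alon, Babai and Suzuki, *J. Combin. Theory A*, 1991). Samei, Semukhin, Yang and Zilles used it for teaching sets (*Theoret. Comput. Sci.*, 2014). The case $P=\emptyset$ below is akin to Kleitman's diameter theorem.

**Crimps.** The *crimp* with centre $a$ and width $\delta>0$ is

$$C(t)=\begin{cases}t+\delta,&t\le a-\delta/2,\\ 2a-t,&|t-a|\le\delta/2,\\ t-\delta,&t\ge a+\delta/2.\end{cases}$$

It is a contraction with displacement $\delta$. The name and the shortest-segment argument below come from one-dimensional paper folding (Arkin et al., *When can you fold a map?*, 2004). Neumayer, Goujon, Bohra and Unser (arXiv:2204.06233) give a related factorization.

**Lemma 1** *On any finite set, a contraction $A$ agrees with a composition of crimps of widths $\delta_1,\dots,\delta_k$ followed by a translation by $b$, where $\sum_j\delta_j+|b|\le\delta(A)$.*

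*Proof.* Interpolate $A$ on the set by a piecewise linear function $\tilde A$ with slopes $\pm1$, and with slope $+1$ outside the convex hull of the set. The function $t-\tilde A(t)$ is nondecreasing, and its limits $m_-\le m_+$ lie in $[-\delta(A),\delta(A)]$.

If $\tilde A$ has breakpoints, let $[a-\delta/2,a+\delta/2]$ be a shortest segment between consecutive ones, and let $C$ be the corresponding crimp. Put

$$A'(y)=\tilde A(y-\delta)\ \text{ for }y\le a+\delta/2,\qquad A'(y)=\tilde A(y+\delta)\ \text{ for }y\ge a-\delta/2.$$

Both neighbouring segments have length at least $\delta$. Hence the two formulas agree where both apply, and $\tilde A=A'\circ C$. The function $A'$ is of the same kind as $\tilde A$ and has two breakpoints fewer. Repeat until only a translation is left.

Comparing the two sides at $\pm\infty$ gives $m_\pm=\pm\sum_j\delta_j-b$. Therefore $\sum_j\delta_j+|b|=\max|m_\pm|\le\delta(A)$. ∎

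For weights $w_i\ge0$ write $w(Q)=\sum_{i\in Q}w_i$.

**Lemma 2** *Let $C$ be the crimp with centre $a$ and width $\delta$, let $f\in\mathbb R^l$ and $r\in\{\pm1\}^l$, and put*

$$P=\{i:\ r_i(f_i-a)>\delta/2\}.$$

*Let $\eta\in\{\pm1\}^l$ agree with $r$ on $P$, and let $Q=\{i\notin P:\eta_i=r_i\}$. Then*

$$\sum_iw_i\eta_i(f_i-a)-\sum_iw_ir_i\big(C(f_i)-a\big)\ge\delta\big(w(P)-w(Q)\big).$$

*Proof.* Let $u_i$ be $f_i-a$ clipped to $[-\delta/2,\delta/2]$, and let $v_i=f_i-a-u_i$. Then $C(f_i)-a=v_i-u_i$, and the left side equals

$$\sum_iw_i(\eta_i-r_i)v_i+\sum_iw_i(\eta_i+r_i)u_i.$$

Outside $P$ we have $r_iv_i\le0$, so every term of the first sum is nonnegative. A term of the second sum equals $\delta w_i$ on $P$, is at least $-\delta w_i$ on $Q$, and vanishes elsewhere. ∎

**Proof of Theorem 2.** We prove a stronger statement, which we shall need for Theorem 3.

Let $\mathcal D$ be the smallest set of triples $(f,c,\kappa)\in\mathbb R^l\times\mathbb R\times[0,\infty)$ that contains the *initial* triples $(f,c(f),0)$, $f\in F$, and is closed under convex combinations and under

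$$(f,c,\kappa)\mapsto(A\circ f,\ c,\ \kappa+\delta(A))$$

for contractions $A$ of finite displacement. Let $\Lambda^*(r)$ be the least $\lambda\ge0$ such that

$$c+\langle r,f\rangle\le Z(r)+\lambda\kappa\quad\text{for all }(f,c,\kappa)\in\mathcal D.$$

Then $\Lambda_F\le\Lambda^*\le l$. We prove (1) for $\Lambda^*$.

Since $\Lambda_0\ge|S_l|$, we may assume $|s|\le\lambda<l$. Choose $m\equiv l\pmod2$ with $m-2\le\lambda<m$. Both sides of (1) are right-continuous in $\lambda$, so we may assume $\lambda>m-2$. Put

$$d=\frac{l-m}2,\qquad\Sigma=\{\eta\in\{\pm1\}^l:\ \textstyle\sum_i\eta_i=s\},\qquad\Omega=\{r\in\Sigma:\ \Lambda^*(r)>\lambda\}.$$

By (2), we have to show that $|\Omega|\le\binom ld$.

*First step: locate a crimp.* For each $r\in\Omega$ choose a triple in $\mathcal D$ with $c+\langle r,f\rangle-\lambda\kappa>Z(r)$. By Lemma 1 we may assume that it is built from initial triples by finitely many convex combinations, translations and crimps.

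Let $V$ be the finite set of all triples used for all $r\in\Omega$. Order it so that each non-initial triple comes after triples from which it is built in one step. Define

$$Y(\eta)=\max_{(f,c,\kappa)\in V}\big(c+\langle\eta,f\rangle-\lambda\kappa\big).$$

Fix $r\in\Omega$ and take the first triple attaining $Y(r)$.

- It is not initial, because $Y(r)>Z(r)$.
- It is not a convex combination of earlier triples, because one of them would be at least as good.
- It is not a translate of an earlier triple, because translation by $b$ changes the value by $bs-\lambda|b|\le0$.

So it has the form $(C\circ f,c,\kappa+\delta)$, where $C$ is a crimp of width $\delta$ and $(f,c,\kappa)\in V$.

*Second step: undo the crimp at a distant sign vector.* Let $P$ be the set of Lemma 2 for this $C$, $f$ and $r$, and let $p=|P|$. Write $\rho(r,\eta)$ for the Hamming distance.

Suppose that $\eta\in\Sigma$ agrees with $r$ on $P$. Apply Lemma 2 with unit weights. The terms containing $a$ cancel, since $r$ and $\eta$ have the same sum. Also $|Q|=l-p-\rho(r,\eta)$. Hence

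$$Y(\eta)-Y(r)\ge\langle\eta,f\rangle-\langle r,C\circ f\rangle+\lambda\delta\ge\delta\big(\rho(r,\eta)+2p+\lambda-l\big).\tag{3}$$

Taking $\eta=r$ gives $p\le(l-\lambda)/2<d+1$, so $p\le d$.

*Third step: count.* Define

$$\phi_r(\eta)=\prod_{i\in P}(1+r_i\eta_i)\ \prod_{j=1}^{d-p}\big(\rho(r,\eta)-2j\big).$$

Since $\rho(r,\eta)$ is affine in $\eta$, this is a polynomial of degree at most $d$. Clearly $\phi_r(r)\ne0$.

Suppose that $\eta\in\Sigma$, $\eta\ne r$ and $\phi_r(\eta)\ne0$. Then $\eta$ agrees with $r$ on $P$. Distances within $\Sigma$ are even, so

$$\rho(r,\eta)\ge2(d-p+1)=l-m+2-2p>l-\lambda-2p.$$

By (3), $Y(\eta)>Y(r)$. If we order $\Omega$ by the values of $Y$, the matrix $(\phi_r(\eta))_{r,\eta\in\Omega}$ is therefore triangular with nonzero diagonal. So the $\phi_r$ are linearly independent on $\Sigma$.

Let $z_i\in\{0,1\}$ indicate that $\eta_i$ is the less frequent sign, taking $+1$ if $s=0$. On $\Sigma$ we have $\sum_i z_i=k$, where $k=(l-|s|)/2\ge d$. For $|J|\le d$,

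$$\binom{k-|J|}{d-|J|}\prod_{i\in J}z_i=\sum_{I\supseteq J,\ |I|=d}\ \prod_{i\in I}z_i.$$

Thus the polynomials of degree at most $d$ on $\Sigma$ are spanned by $\binom ld$ monomials. Hence $|\Omega|\le\binom ld$, which proves (1).

*Equality.* Let $F=\{f\}$, and number the points so that $f_1<\dots<f_l$. Take a narrow crimp that has exactly $f_1,\dots,f_k$ on its left and the other values on its right. It gains $\delta\,(2S_k-S_l)$. So $\Lambda_F\ge\Lambda_0$ at every $r$, and (1) forces equality.

*Moments and tails.* Let $M=\max_kS_k$. By reflection, $\mathbb EM\le\mathbb E|S_l|\le\sqrt l$, so $\mathbb E\Lambda_0=2\,\mathbb EM\le2\sqrt l$. Moreover $\Lambda_0=M+(M-S_l)$, and both summands have the law of $M$. The maximal inequality $\mathbb P(M>x)\le e^{-x^2/2l}$ gives the tail bound. Theorem 2 is proved.

**Proof of Corollary 1.** Take a narrow crimp $C$ just to the right of $a$, whose reversed interval contains no $\hat f_i$. Then $Z_C(r)-Z(r)\ge\langle r,C\circ\hat f-\hat f\rangle$. The right side is $\delta(C)$ times the quantity to be bounded. ∎

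**Proof of Theorem 3.** Form $\mathcal D$ and $\Lambda^*$ from $F\cup(-F)$ with $c=0$. The set $\mathcal D$ is invariant under $f\mapsto-f$, because $t\mapsto-A(-t)$ has the same displacement as $A$.

We claim that for every $f\in\mathcal N$ there are a closed interval $I$ containing its values and numbers $b,\kappa$ with

$$I\subseteq[-B,B],\qquad I-b\subseteq[-B,B],\qquad(f-b,0,\kappa)\in\mathcal D,\qquad\kappa\le2B-|I|.$$

For $f\in F$ take $I=[-B,B]$ and $b=\kappa=0$. The claim passes to convex combinations by averaging $I$, $b$ and $\kappa$.

Consider $A\circ f$, where $I=[\alpha,\beta]$, and put $I'=A(I)$. Choose a sign $\sigma$ so that, on $I$, some minimum point of $\sigma A$ lies to the left of, or at, a maximum point. These two points are at least $|I'|$ apart. Therefore

$$\sigma A(\beta)-\sigma A(\alpha)\ge|I'|-(|I|-|I'|).$$

So we can add a constant to $\sigma A$ to obtain $\tilde A$ with

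$$\tilde A(\alpha)-\alpha=\beta-\tilde A(\beta)=\delta',\qquad0\le\delta'\le|I|-|I'|.$$

Since $t-\tilde A(t)$ is nondecreasing, the displacement of $\tilde A$ on $I$ is $\delta'$. Averaging the bounds $\tilde A(t)\le t+\delta'$ and $\tilde A(t)\le2\beta-\delta'-t$ gives $\tilde A(t)\le\beta$. In the same way $\tilde A(t)\ge\alpha$. Thus $\tilde A(I)\subseteq I$.

Applying $t\mapsto\tilde A(t+b)-b$ to $f-b$ shows that $(\tilde A\circ f-b,0,\kappa+\delta')\in\mathcal D$. After multiplication by $\sigma$ we get the claim for $A\circ f$, with the interval $I'$.

The claim gives $|b|\le2B$ and $\kappa\le2B$. Hence $\langle r,f\rangle\le Z(r)+2B\Lambda^*(r)+2B|S_l|$ for all $f\in\mathcal N$. Here $Z(r)=\sup_{f\in F}|\langle r,f\rangle|$, and $\mathcal N=-\mathcal N$. Theorem 3 is proved.

**Proof of Corollary 2.** As Ambroladze and Shawe-Taylor do, repeat each sample point $N$ times. Replace $c$ by $\sqrt N\,c$. The gain for the enlarged sample is $\sqrt N\,\Lambda_F(G_N)$, where $G_N$ is the vector of normalized block sums of the signs.

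The function $\Lambda_F$ is a supremum of continuous functions on $\mathbb R^l$, so the set $\{\Lambda_F>t\sqrt l\}$ is open. Since $G_N\to g$ in law, Theorem 2 gives

$$\mathbb P\big(\Lambda_F(g)>t\sqrt l\big)\le\liminf_{N\to\infty}\mathbb P\big(\Lambda_0>t\sqrt{lN}\big),$$

where $\Lambda_0$ is formed from $lN$ signs. By Donsker's theorem, $\Lambda_0/\sqrt{lN}$ converges in law to $2\max_{u\le1}B_u-B_1$ for a standard Brownian motion $B$. By Pitman's theorem this limit has the law of $\chi_3$. ∎

**Unequal weights.** For Theorem 4 we replace the polynomial in the Hamming distance by an interpolation of parity. For $y\in\{0,1\}^n$ write $y(Q)=\sum_{i\in Q}y_i$, and let $[j]=\{1,\dots,j\}$. Fix $\lambda\ge0$ and put

$$\mathcal T=\{y\in\{0,1\}^n:\ |2y([j])-j|\le\lambda\ \text{ for all }j\le n\}.$$

**Lemma 3** *Let $P\subseteq[n]$, $K=[n]\setminus P$, and*

$$\mathcal Q=\{Q\subseteq K:\ |Q\cap[j]|\le|P\cap[j]|+\lambda\ \text{ for all }j\le n\}.$$

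*There are numbers $a_Q$ such that $(-1)^{y(K)}=\sum_{Q\in\mathcal Q}a_Q(-1)^{y(Q)}$ for all $y\in\mathcal T$.*

*Proof.* Put $t_j=y(K\cap[j])$ and $b_j=|P\cap[j]|+\lfloor\lambda\rfloor$. On $\mathcal T$ the variable $t_j$ takes at most $b_j+1$ values.

We prove the following by induction on $j$. A polynomial $\psi(t_j)$ of degree at most $e$ agrees on $\mathcal T$ with a linear combination of monomials $\prod_{i\in Q}y_i$, where

$$Q\subseteq K\cap[j],\qquad|Q|\le e,\qquad|Q\cap[i]|\le b_i\ \text{ for }i\le j.$$

The case $j=0$ is clear. For $j\ge1$, first reduce $\psi$ modulo the polynomial whose roots are the values of $t_j$ on $\mathcal T$. Its degree is now at most $e'=\min(e,b_j)$.

If $j\notin K$, then $t_j=t_{j-1}$ and the induction hypothesis applies with $e'$. If $j\in K$, write

$$\psi(t_j)=\psi(t_{j-1})+y_j\big(\psi(t_{j-1}+1)-\psi(t_{j-1})\big).$$

Apply the hypothesis with $e'$ to the first term and with $e'-1$ to the bracket. This completes the induction.

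Now take $j=n$, and let $\psi$ interpolate $(-1)^{t_n}$. The family $\mathcal Q$ is closed under taking subsets. So its monomials span the same space as the functions $(-1)^{y(Q)}$, $Q\in\mathcal Q$. ∎

**Lemma 4** *Let $C$ be a crimp with centre $a$ and width $\delta$, and let $w_1,\dots,w_n\in[0,1]$. For a finite class $F$ with arbitrary $c$, put*

$$X(r)=\max_f\Big(c(f)+\sum_iw_ir_i(f_i-a)\Big),\qquad Y(r)=\max_f\Big(c(f)+\sum_iw_ir_i\big(C(f_i)-a\big)\Big).$$

*Then $\mathbb P(Y-X>\lambda\delta)\le\mathbb P(\max_{j\le n}|S_j|>\lambda)$ for all $\lambda\ge0$.*

*Proof.* Number the points so that $w_1\ge\dots\ge w_n$, and put $w_{n+1}=0$. Let $\Omega=\{r:Y(r)-X(r)>\lambda\delta\}$.

For $r\in\Omega$ choose $f$ attaining $Y(r)$. Take $P$ from Lemma 2, and $K$, $\mathcal Q$, $a_Q$ from Lemma 3. For $Q\in\mathcal Q$, summation by parts gives

$$w(Q)=\sum_j(w_j-w_{j+1})\,|Q\cap[j]|\le w(P)+\lambda.$$

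Let $\eta^Q$ be $r$ with the signs in $K\setminus Q$ reversed. Lemma 2 gives $X(\eta^Q)\ge Y(r)-\lambda\delta$. Consequently

$$\eta^Q\in\Omega\ \Longrightarrow\ Y(\eta^Q)>Y(r).$$

In particular $\eta^Q\ne r$. Define a function on $\{\pm1\}^n$ by

$$\phi_r=\mathbf 1_{\{r\}}-\sum_{Q\in\mathcal Q}a_Q\mathbf 1_{\{\eta^Q\}}.$$

As before, the matrix $(\phi_r(\eta))_{r,\eta\in\Omega}$ is triangular with nonzero diagonal. So these functions are linearly independent.

Let $\chi_y(\eta)=\prod_i\eta_i^{y_i}$ be the Walsh functions. For $y\in\mathcal T$, Lemma 3 gives

$$\sum_\eta\phi_r(\eta)\chi_y(\eta)=\chi_y(r)\Big(1-(-1)^{y(K)}\sum_{Q\in\mathcal Q}a_Q(-1)^{y(Q)}\Big)=0.$$

All the $\phi_r$ therefore lie in one space of dimension $2^n-|\mathcal T|=2^n\,\mathbb P(\max_j|S_j|>\lambda)$. ∎

**Proof of Theorem 4.** Condition on $|\xi_1|,\dots,|\xi_l|$. The signs of the nonzero $\xi_i$ are then independent and uniform. We may assume $\delta(A)W>0$. It suffices to prove

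$$\mathbb E\exp\Big(\beta\,\frac{Z_A(\xi)-Z(\xi)}{\delta(A)W}\Big)\le4e^{\beta^2/2}\qquad(\beta\ge0),\tag{4}$$

since Markov's inequality with $\beta=t$ then gives the theorem.

By separability, $Z$ and $Z_A$ are limits of the corresponding maxima over one increasing sequence of finite subclasses. By Fatou's lemma we may assume that $F$ is finite.

Factor $A$ by Lemma 1 on the set of all values of $F$ on the sample. Divide the indices into groups $I_k=\{i:2^{k-1}<|\xi_i|\le2^k\}$ of sizes $n_k$. There are at least $n_k$ indices with $|\xi_i|>u$ whenever $2^{k-2}<u\le2^{k-1}$. Hence

$$\sum_k2^k\sqrt{n_k}\le W.$$

Apply the crimps in order, each to one nonempty group at a time, and then apply the translation in the same way. This writes $Z_A-Z$ as a finite sum of increments.

Let $D_{jk}$ be the increment due to crimp $j$ on group $k$. Condition on the signs outside $I_k$ and absorb those coordinates into $c$. Subtracting the centre of the crimp from the values in $I_k$ does not change the increment. By Lemma 4, $D_{jk}/(\delta_j2^k)$ is stochastically at most $\max_{i\le n_k}|S_i|$. Lévy's inequality now gives

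$$\mathbb E\exp\Big(\frac{\beta D_{jk}}{\delta_j2^k\sqrt{n_k}}\Big)\le2\,\mathbb Ee^{\beta|S_{n_k}|/\sqrt{n_k}}\le4e^{\beta^2/2}.$$

The translation increment $b\sum_{i\in I_k}\xi_i$ obeys the same bound with $|b|$ in place of $\delta_j$. All these denominators add up to at most $\delta(A)W$. Convexity of the exponential yields (4). Theorem 4 is proved.

**Proof of Theorem 5.** We combine the Maurey–Pisier rotation with a change of variables. The path is the one used by Alexander (*Trans. Amer. Math. Soc.*, 1985) to make a contraction continuous. The change of variables is of the kind that Üstünel and Zakai studied for monotone shifts.

Write $X_t=\langle g,x_t\rangle$ and $Y_t=\langle g,y_t\rangle$ with one standard Gaussian vector $g$. Put $m_t=(x_t+y_t)/2$ and $d_t=(x_t-y_t)/2$. The hypotheses say that

$$\langle m_s-m_t,\ d_s-d_t\rangle\ge0,\qquad\|d_t\|\le\delta/2.\tag{5}$$

*First step: disjoint translates.* Fix constants $e_t$ and $\sigma>0$, and order $T$. Let $\tau(\gamma)$ be the first maximizer of $e_t+\sigma\langle\gamma,m_t\rangle$, and let $E_t=\{\gamma:\tau(\gamma)=t\}$.

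Let $\gamma\in E_s$ and $\gamma'\in E_t$ with $s\ne t$. Add the two optimality inequalities. One of them is strict by the tie-breaking rule, so

$$\langle\gamma-\gamma',\ m_s-m_t\rangle>0.$$

If $\gamma+\theta d_s=\gamma'+\theta d_t$ with $\theta\ge0$, this contradicts (5). Hence the translates $E_t+\theta d_t$ are disjoint, and their Gaussian measures add up to at most 1. For a standard Gaussian $\gamma$ this reads

$$\mathbb E\exp\big(-\theta\langle\gamma,d_{\tau(\gamma)}\rangle-\tfrac12\theta^2\|d_{\tau(\gamma)}\|^2\big)\le1.$$

Therefore

$$\mathbb E\exp\big(-\theta\langle\gamma,d_{\tau(\gamma)}\rangle\big)\le e^{\theta^2\delta^2/8}.\tag{6}$$

*Second step: rotation.* Let $g'$ be an independent copy of $g$, and put

$$b_\varphi=g\cos\varphi+g'\sin\varphi,\qquad\gamma_\varphi=g\sin\varphi-g'\cos\varphi,$$

$$U(\varphi)=\max_t\big(c_t+\langle g,m_t\rangle+\langle b_\varphi,d_t\rangle\big).$$

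Let $\tau_\varphi$ be the first maximizer. The function $U$ is Lipschitz, and $db_\varphi/d\varphi=-\gamma_\varphi$. Hence

$$D=U(\pi)-U(0)=-\int_0^\pi\langle\gamma_\varphi,d_{\tau_\varphi}\rangle\,d\varphi.$$

For fixed $\varphi\in(0,\pi)$, the vectors $b_\varphi$ and $\gamma_\varphi$ are independent and standard, and $g=b_\varphi\cos\varphi+\gamma_\varphi\sin\varphi$. Given $b_\varphi$, inequality (6) applies with $\sigma=\sin\varphi$. By Jensen's inequality,

$$\mathbb Ee^{\beta D}\le\frac1\pi\int_0^\pi\mathbb E\exp\big(-\pi\beta\langle\gamma_\varphi,d_{\tau_\varphi}\rangle\big)\,d\varphi\le e^{\pi^2\beta^2\delta^2/8}.$$

Theorem 5 is proved.

**Question:** Can $W$ in Theorem 4 be replaced by a constant multiple of $(\sum_i\xi_i^2)^{1/2}$?

**Question:** Can $\pi^2/8$ in Theorem 5 be replaced by $1/2$? A one-point set $T$ shows that nothing smaller is possible.

Ambroladze and Shawe-Taylor ask whether two factors of 2 are needed. The first occurs in $\hat R_l(A\circ F)\le2\hat R_l(F)$ for contractions with $A(0)=0$. We do not determine the best constant there. The second occurs in the version of Theorem 1(2) in which the zero may lie anywhere in the interval. This one can be removed by a short argument, independent of the results above.

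**Theorem 6** *Let $H$ consist of the functions on $[0,1]$ that have Lipschitz constant at most $L$ and have a zero in $[0,1]$. For every sample in $[0,1]$,*

$$\hat R_l(H)\le L\,\hat R_l(\mathbf 1).$$

Put $S(t)=\sum_{i:x_i\le t}r_i$. If $h\in H$ and $h(z)=0$, then

$$\langle r,h\rangle=\int_z^1h'(t)\big(S_l-S(t)\big)\,dt-\int_0^zh'(t)\,S(t)\,dt.$$

Since $\max(|u|,|v|)=\frac12(|u+v|+|u-v|)$, it follows that

$$\sup_{h\in H}|\langle r,h\rangle|\le\frac L2\int_0^1\big(|S_l|+|2S(t)-S_l|\big)\,dt.$$

For each $t$, the variable $2S(t)-S_l$ has the same law as $S_l$. The expectation of the right side is therefore $L\,\mathbb E|S_l|$. Multiplying by $2/l$ gives the bound.

Theorem 6 is proved.
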